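# Approximating Probabilistic Serial by Taking Turns

Claude

*Autonomous unpublished manuscript*

## Abstract

Aziz (2020) showed that the outcome of the probabilistic serial (PS) rule is an average of allocations in which agents pick in rounds, one item per agent per round. We ask how far one such allocation can be from that average. Consider $n\ge2$ agents who have strict rankings and pick sincerely. We prove that, whatever the number of items and the order within each round, the number of items that an agent gets from any initial segment of her ranking is within $(n-1)/2$ of her PS share of it. The constant is optimal. With $c$ rounds, every picking sequence of this kind has worst-case gap $\Theta(\min\{c,\sqrt{c\ln(e+n^2/c)},n\})$. Finally, randomizing the order independently of the preferences barely helps when there are sufficiently many items. For every such lottery, there is a profile on which a fixed agent falls at least $(n-7)/2$ items short with probability close to one. The same holds for the Recursive PS algorithm of Freeman, Shah, and Vaish (2020).

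## 1. Introduction

There are two standard ways to share items when only rankings are known. The agents can take turns picking whole items, or they can eat fractions of items simultaneously, as in the probabilistic serial (PS) rule of Bogomolnaia and Moulin (2001). The first method is fair ex post and the second is fair ex ante. How much can it matter to an agent which one is used?

Suppose that four agents pick in the order $1,2,3,4$ in every round, and that their rankings begin as follows.

$$1:\ a,\dots\qquad 2:\ a,a',d,\dots\qquad 3:\ b,\dots\qquad 4:\ b,b',d,d',\dots$$

The dots stand for long lists of items that nobody else wants. Under PS, agent 4 gets half of $b$, all of $b'$, half of $d$, and all of $d'$, which makes three units. When the agents take turns, she loses both contests and gets only $b'$ and $d'$. So rounding errors can add up. A lost contest also changes the round in which an agent reaches every later contest, and one might expect the error to grow with the number of items.

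The two methods were linked by Aziz (2020). His PS-Lottery algorithm writes the PS outcome as a lottery over *recursively balanced (RB) allocations*, which are the outcomes of picking in rounds. Each allocation in that lottery gives every agent her PS share up to less than one item. However, the picking orders are computed from the preferences. The result leaves open the behaviour of all other RB-allocations, including those of round robin and the snake draft.

The other links that we know of concern special markets. Kesten (2009) and Che and Kojima (2010) obtain PS as a limit of priority mechanisms when every item has many copies. Aziz et al. (2015) relate two-agent PS to alternate picking of half-items. Recent work on RB-sequences measures them against fairness benchmarks, such as the maximin share (Celine et al., 2025) and ex-ante envy (Connor et al., 2026). Fairness alone does not force closeness to PS, as Example 1 shows. For three or more agents and arbitrary profiles, we know of no earlier bound on the distance to PS that is independent of the number of items.

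We show that *every* RB-allocation is close to the PS outcome. We assume strict rankings and sincere picking throughout. An item picked in round $r$ is eaten within time $(n-1)/2$ of the interval $[r-1,r]$ (Theorem 1). As a consequence, no agent gains or loses more than $(n-1)/2$ items (Theorem 2). For every RB-sequence with $c$ rounds, we determine the worst-case gap up to a constant factor, and we show that it tends to $(n-1)/2$ as $c$ grows (Theorems 3 and 4). This gives an equivalence theorem that needs no copies of items: the worst-case gap is negligible relative to the bundle size exactly when $c/\ln n\to\infty$.

Random orders might be expected to make the errors cancel. We show that, with sufficiently many items, every lottery over sequences that ignores the preferences comes within three items of the worst possible gap (Theorem 5). The Recursive PS algorithm of Freeman et al. (2020) does so too, even though it runs PS in every round.

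Our question is analogous to the comparison of discrete and continuous load balancing by Rabani et al. (1998). Our lower bounds encode a pile-splitting process as a preference profile. Such processes were studied by Spencer (1986) and Anderson et al. (1989), and were used for cup games by Kuszmaul and Narayanan (2022). We prove all the facts about the process that we need.

## 2. Preliminaries

There is a set $N$ of $n\ge2$ agents and a set $O$ of $m\ge1$ items. Let $c=\lceil m/n\rceil$. Each agent has a strict ranking of $O$. Ties can be allowed if each agent breaks them in the same way in both procedures below. A *top set* of an agent is an initial segment of her ranking.

**Probabilistic Serial.** From time $0$ until nothing is left, each agent eats her best unfinished item at unit speed (Bogomolnaia and Moulin, 2001; Kojima, 2009). Let $p_i(T)$ be the amount that agent $i$ eats from $T\subseteq O$. If $T$ is a top set of $i$, she eats from $T$ until all of it is gone. Hence $p_i(T)$ is also the time at which $T$ is finished.

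**RB-allocations.** An *RB-sequence* is a sequence of $m$ turns divided into $c$ rounds. Every agent has one turn in each round, except that the last round may be incomplete. At her turn, an agent picks her best remaining item. The resulting allocation $A=(A_1,\dots,A_n)$ is an *RB-allocation*.

**The gap.** The *gap* of agent $i$ in an allocation $A$ is

$$\operatorname{gap}_i(A)=\max_{T\text{ a top set of }i}\big|\,|A_i\cap T|-p_i(T)\,\big|.$$

Consider an additive utility function that respects her ranking and has item values in $[0,1]$. It is a nonnegative combination of indicators of top sets, with total weight at most one. The gap is therefore the largest difference that any such utility function can show between $A_i$ and her PS share. In an RB-allocation, the gap is trivially at most $c$. For an RB-sequence $\pi$, let $\Delta(\pi)$ be the largest gap in its outcome, over all profiles and all agents.

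**Two lotteries.** In each outcome of the *PS-Lottery* algorithm (Aziz, 2020), an agent's $r$-th item is one that she eats during $[r-1,r]$. She thus gets $\lfloor p_i(T)\rfloor$ or $\lceil p_i(T)\rceil$ items from each top set $T$, and her gap is below $1$.

*Recursive PS* (Freeman et al., 2020) proceeds in rounds, with dummy items filling the last round if needed. In each round, it runs PS on the remaining items for one unit of time and draws a matching with the resulting marginals. We mean this basic version, without support reduction. Its outcomes are RB-allocations. To see this, order the agents in a round by the finishing times of their matched items, with unfinished items last. Any item that an agent prefers to her own was finished earlier, so it is matched to an earlier agent.

**Example 1.** Fairness and efficiency do not bound the gap. Take four blocks $X,Y,Z,W$ of even size $k$, each with a common internal order. Agent 1 ranks the blocks $X,Y,Z,W$, and agent 2 ranks them $Y,Z,W,X$. Let agent 1 pick all of $X$, let the two alternate on $Y$, let agent 2 pick all of $Z$, and let them alternate on $W$.

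The bundles have equal size. Each agent trails the other by at most one item on each of her top sets, so the allocation is envy-free up to one item for all consistent additive utilities. It is also SD-efficient, since it comes from a picking sequence. Yet agent 2 gets only half of $Y$, whereas PS gives her all of it. Her gap is at least $m/8$.

## 3. The Main Bound

We first compare the two procedures item by item. Put $h=(n-1)/2$.

**Theorem 1.** *For every profile and every RB-sequence, an item picked in round $r$ is eaten under PS entirely within the time interval $[r-1-h,\ r+h]$.*

We may append dummy items to the bottom of all rankings and extend the sequence accordingly. This changes neither procedure on the original items. We therefore assume that the items do not run out in any round or at any time under consideration.

Let $G_r$ be the set of the $nr$ items picked in the first $r$ rounds, with $G_0=\emptyset$. For real $t\ge0$, define

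- $H(r,t)$, the amount of $G_r$ eaten after time $t$;
- $H'(r,t)$, the amount eaten outside $G_r$ by time $t$.

The amount of $G_r$ eaten by time $t$ equals both $nr-H(r,t)$ and $nt-H'(r,t)$. Hence

$$H'(r,t)=H(r,t)-n(r-t).\tag{1}$$

We have $H(r,0)=nr$. For $t<0$, we set $H(r,t)=n(r-t)$.

**Lemma 1.** *For all $r\ge1$ and $t>0$, there is an integer $K$ such that*

$$H(r,t)\le H(r-1,t)+K\qquad\text{and}\qquad H(r,t)\le H(r,t-1)-K.\tag{2}$$

*Proof.* Let $K$ be the number of agents whose pick in round $r$ is unfinished at time $t$. The other picks of that round contribute nothing to $H(r,t)$, which gives the first inequality.

Consider one of these $K$ agents, and let $o$ be her pick. Since $o$ is available throughout $[0,t]$, she eats only $o$ and items that she prefers to $o$ during that time. The preferred items were picked before $o$. So she eats from $G_r$ throughout $[0,t]$.

If $t\ge1$, it follows that $H(r,t-1)-H(r,t)\ge K$. If $t<1$, this difference is at least $n(1-t)+Kt\ge K$. ∎

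The fact that $K$ is an integer is what stops the errors from growing. We exploit it through the function $f(k)=k(k+1)/2$. It is nonnegative on the integers and satisfies $f(k)-f(k-1)=k$.

*Proof of Theorem 1.* We claim that

$$H(r,t)\le f(k)\qquad\text{whenever $r\ge0$ and $k=r-t+h$ is an integer.}\tag{3}$$

If $t\le0$, then $H(r,t)=n(k-h)$, and

$$f(k)-n(k-h)=\tfrac12(k-n)(k-n+1)\ge0.$$

If $t>0$ and $r=0$, then $H(r,t)=0$.

In the remaining cases, we use induction on $r+\lceil t\rceil$. Take $K$ from Lemma 1. If $K\le k$, the first inequality in (2) gives

$$H(r,t)\le f(k-1)+k=f(k).$$

Otherwise $K\ge k+1$, and the second inequality gives

$$H(r,t)\le f(k+1)-(k+1)=f(k).$$

This proves (3).

Taking $k=0$ gives $H(r,r+h)=0$, so $G_r$ is finished by time $r+h$. Taking $k=n-1$ gives $H(r,r-h)\le nh$. If $r\ge h$, then (1) yields $H'(r,r-h)=0$. Thus nothing outside $G_r$ is eaten before time $r-h$. An item picked in round $r$ lies in $G_r\setminus G_{r-1}$, and the theorem follows. ∎

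We now pass from items to agents without any loss in the bound.

**Lemma 2.** *Suppose that, for every $n$-agent instance and every RB-sequence, each item picked in a round $r\le c+1$ is eaten within $[r-1-w,\ r+w]$. Then all gaps in $n$-agent RB-allocations with $c$ rounds are at most $w$.*

*Proof.* Let $T$ be a top set of agent $i$, and put $a=|A_i\cap T|\le c$ and $t=p_i(T)$. Append many dummy items. Then add an item $z$ that agent $i$ ranks immediately after $T$ and everybody else ranks last.

The picking process is unchanged until agent $i$ first finds $T$ exhausted at her turn. This happens in round $a+1$, and she then picks $z$. The eating process is unchanged until time $t$, and she then eats $z$ alone during $[t,t+1]$. Applying the hypothesis to $z$ gives $a-w\le t$ and $t+1\le a+1+w$. ∎

Theorem 1 and Lemma 2 give our main bound.

**Theorem 2.** *In every RB-allocation, every agent has gap at most $(n-1)/2$.*

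**Remark 1.** The theorem has a consequence that does not mention PS. Under any two RB-sequences, the numbers of items that an agent gets from one of her top sets differ by at most $n-1$. With nonnegative additive utilities, control over the order of all rounds is therefore worth at most $n-1$ times the value of her best item.

## 4. Additionally Accounting for the Number of Rounds

When there are far fewer than $n^2$ rounds, the gap has no time to reach $(n-1)/2$.

**Theorem 3.** *In every RB-allocation with $c$ rounds, every agent has gap at most*

$$13\sqrt{c\ln(e+n^2/c)}.$$

*Moreover, for every integer $1\le d\le c$, the fraction of agents with gap at least $d+2$ is at most $16(c+1)^2e^{-d^2/(32(c+1))}$.*

*Proof.* Put $R=c+1$. For integers $x,y\ge0$, let $F(x,y)$ denote either $H(x,y)$ or $H'(y,x)$. In both cases, $F\ge0$, $F(0,y)=0$ and $F(x,0)=nx$. For $x,y\ge1$, there is an integer $K$ with

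$$F(x,y)\le F(x-1,y)+K\qquad\text{and}\qquad F(x,y)\le F(x,y-1)-K.\tag{4}$$

For $H$, this is Lemma 1. For $H'$, it follows from (1) and (2), with $n-K$ in place of $K$.

*A tail bound.* Adding the inequalities in (4) gives $2F(x,y)\le F(x-1,y)+F(x,y-1)$. For $0<\lambda\le1/2$, the function

$$B(x,y)=\frac n\lambda(1-\lambda)^{-x}(1+\lambda)^{-y}$$

satisfies this recurrence with equality. It dominates $F$ on both axes, since $(1-\lambda)^{-x}\ge\lambda x$. By induction, $F\le B$. Using $(1-\lambda^2)^{-1}\le e^{2\lambda^2}$ and $1+\lambda\ge e^{\lambda/2}$, we obtain

$$F(x,x+d)\le\frac n\lambda\exp\!\left(2\lambda^2R-\frac{\lambda d}{2}\right)\qquad(0\le x\le R,\ d\ge0).\tag{5}$$

*The first statement.* Let $\ell=\ln(e+n^2/R)\ge1$. If $R<4\ell$, every gap is at most $c<2\sqrt{R\ell}$. Otherwise, take $\lambda=\sqrt{\ell/R}$ and $d=\lceil5\sqrt{R\ell}\rceil$. For $x\le R$, inequality (5) gives

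$$F(x,x+d)\le n\sqrt R\,e^{-\ell/2}\le R\le f(k_0),\qquad\text{where }k_0=\lceil\sqrt{2R}\rceil.$$

Put $w=d+k_0\le9\sqrt{R\ell}$. We claim that $F(x,y)\le f(x+w-y)$ whenever $0\le x\le R$ and $y\ge x+d$.

The claim holds if $x=0$ or $y=x+d$. At any other point of this region, both $(x-1,y)$ and $(x,y-1)$ lie in the region, and we use induction on $x+y$. Let $k=x+w-y$. As in the proof of (3), apply the first inequality in (4) if $K\le k$, and the second if $K\ge k+1$. Either way, $F(x,y)\le f(k)$.

In particular, $H(x,x+w)=H'(x+w,x)=0$ for all $x\le R$. Every item picked in a round $r\le R$ is therefore eaten within $[r-1-w,\ r+w]$. By Lemma 2, all gaps are at most $9\sqrt{R\ell}$. Since $c\le R\le2c$, the first statement follows.

*The second statement.* Now let $1\le d\le c$ be any integer. Suppose that a top set $T$ witnesses a gap of at least $d+2$ for agent $i$, and let $a=|A_i\cap T|$.

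- Suppose that $p_i(T)\ge a+d+2$. Since $T\subseteq G_{a+1}$, her eating contributes at least $1$ to $H(x,x+d)$ for $x=a+1$.
- Suppose that $a\ge p_i(T)+d+2$. Her pick in round $a$ lies in $T$, so it is finished by time $x=a-1-d$. It contributes $1$ to $H'(x+d,x)$.

In both cases $1\le x\le R$, and the contributions of different agents to the same quantity are disjoint. So the number of such agents is at most a sum of $2R$ quantities bounded in (5). With $\lambda=d/(8R)$, each of them is at most $8Rn\,e^{-d^2/(32R)}$. ∎

## 5. Impossibility Results

We show that no choice of sequence improves on these worst-case bounds, apart from the constant factor in Theorem 3. We then turn to random sequences. Both results use the following construction.

A *plan* for $q$ agents and $s$ rounds starts with $q$ *offsets*, all equal to $0$. In each round, it selects disjoint pairs of offsets such that the two members of each pair differ by less than $1$. It replaces a pair with mean $\mu$ by $\mu-\frac12$ and $\mu+\frac12$. The offsets always sum to zero. The largest absolute value grows by at most $\frac12$ per round, so it never exceeds $s/2$.

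To turn a plan into preferences, give each agent one offset and an empty list. In each round, extend the lists as follows.

- Each unpaired agent appends a new item of her own.
- In each pair, one agent is declared the *winner* and takes the offset $\mu-\frac12$. The other is the *loser* and takes $\mu+\frac12$. Both append the same new *contested* item, and the loser then appends a second new item.

Either agent may be declared the winner, since the multiset of offsets is the same. The construction uses $qs$ items, and each list has length at most $2s$.

**Lemma 3.** *The following statements hold for as long as these items are consumed only by agents working through their own lists.*

*(i) If all agents start eating their lists at time $\tau$, then an agent with offset $\delta$ after plan round $r$ finishes the first $r$ rounds of her list at time $\tau+r+\delta$.*

*(ii) Suppose that all agents start picking from their lists in round $\rho+1$. If the winners get the contested items in each of the first $r$ rounds, then the items picked in those rounds are exactly those of the first $r$ plan rounds.*

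*Proof.* Both parts follow by induction on $r$. For (i), an unpaired agent spends one unit of time on her new item. The two agents of a pair reach their contested item less than one time unit apart, at mean time $\tau+r-1+\mu$. They finish it together at time $\tau+r+\mu-\frac12$. The loser then needs one more unit of time.

For (ii), each unpaired agent picks her new item. Each contested item is the best remaining item of both agents in its pair, so it goes to whichever picks first. If that is the winner, the loser picks her second new item. ∎

**Lemma 4.** *For all $q\ge2$ and $\eta>0$, there is a plan with one pair per round whose largest final offset is at least $(q-1)/2-\eta$.*

*Proof.* Choose $0<\gamma<1$ with $\gamma(q-1)/2\le\eta$. While all offsets are below $(q-1)/2$ and two of them differ by at most $1-\gamma$, pair those two. Each step raises the sum of squares by at least $(1-(1-\gamma)^2)/2>0$. Offsets that sum to zero and are bounded above have a bounded sum of squares, so the process stops.

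At that point, either some offset is at least $(q-1)/2$, or all differences exceed $1-\gamma$. In the latter case, the largest offset exceeds the mean, which is zero, by at least $(1-\gamma)(q-1)/2$. ∎

Write $\Phi(n,c)=\min\{c,\ \sqrt{c\ln(e+n^2/c)},\ n\}$.

**Theorem 4.** *Every RB-sequence $\pi$ with $n$ agents and $c$ rounds has $\Delta(\pi)=\Theta(\Phi(n,c))$, with absolute implied constants. Moreover, for all $n$ and $\eta>0$, every sufficiently long RB-sequence has $\Delta(\pi)\ge(n-1)/2-\eta$.*

*Proof.* The upper bound follows from Theorems 2 and 3 and the trivial bound $c$.

For the lower bounds, take any plan for $n$ agents and $s$ rounds, where $2sn\le m$. Extend it by $s$ rounds without pairs. In each pair, declare the winner to be the agent who comes first in the corresponding round of $\pi$. Each agent ranks her list first and the other items below it.

Let $T_i$ be the first $s$ rounds of agent $i$'s list, and let $\delta_i$ be her final offset. Lemma 3(ii) gives $|A_i\cap T_i|=s$. The schedule in Lemma 3(i) is valid until somebody finishes her whole list. This does not happen before time $2s-s/2$, which is at least $s+\delta_i$. Hence $p_i(T_i)=s+\delta_i$, and

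$$\Delta(\pi)\ge\max_i|\delta_i|.\tag{6}$$

The second statement now follows from Lemma 4.

For the first statement, note that identical rankings give $\Delta(\pi)\ge1-1/n\ge\frac12$. This suffices when $c$ or $n$ is bounded by an absolute constant. We may therefore assume that

$$s=\min\left\{\left\lfloor \frac{m}{2n}\right\rfloor,\ \left\lfloor\left(\frac{n}{36}\right)^2\right\rfloor\right\}\ge9.$$

Use the $s$-round plan that pairs as many *equal* offsets as possible in each round. The doubled offsets $y_i$ are integers, and a pair at $y$ moves to $y-1$ and $y+1$. At most one agent at each position is unpaired. The quantity $\max_i|y_i|$ never decreases. Let $Y_0$ be its final value. We claim that

$$Y_0\ge\min\left\{\frac s6,\ \sqrt{\frac{s\ln(n^2/s)}{28}}\right\}.\tag{7}$$

Assume that $Y_0<s/6$, and put

$$Y=\max\{Y_0,\sqrt s/2\},\qquad v=Y/\sqrt s,\qquad \lambda=6Y/s.$$

Then $1\le Y\le s/6$, $v\ge\frac12$ and $\lambda\le1$.

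Let $\Psi_r=\sum_i\cosh(\lambda y_i)$ after round $r$. In any round, at most $2Y+1\le3Y$ agents are unpaired, and they contribute at most $U=3Ye^{6v^2}$. The contribution of each pair is multiplied by $\cosh\lambda$. Therefore

$$\Psi_{r+1}-U\ge(\cosh\lambda)(\Psi_r-U).$$

Suppose that $U\le n/2$. Since $\Psi_0=n$ and $\cosh\lambda\ge e^{\lambda^2/3}$ for $0\le\lambda\le1$, we get

$$ne^{6v^2}\ge\Psi_s\ge\frac n2e^{12v^2}.$$

This is false for $v\ge\frac12$. Hence $U>n/2$, which gives $n/\sqrt s<6ve^{6v^2}\le6e^{7v^2}$. As $n/\sqrt s\ge36$, it follows that

$$7v^2>\ln\frac{n}{6\sqrt s}\ge\frac14\ln\frac{n^2}{s}\ge\ln6>\frac74.$$

Thus $v>\frac12$, so $Y=Y_0$, and (7) holds.

Since $s=\Theta(\min\{c,n^2\})$ and $n^2/s\ge36^2$, the right-hand side of (7) is $\Omega(\Phi(n,c))$. By (6), $\Delta(\pi)\ge Y_0/2$. ∎

The form of $\Phi$ gives the threshold for asymptotic equivalence.

**Corollary 1.** *Along any family of RB-sequences, $\Delta(\pi)/c\to0$ if and only if $c/\ln n\to\infty$.*

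By the second part of Theorem 3, the weaker condition $c\to\infty$ already makes the gap $o(c)$ for all but a vanishing fraction of the agents.

The profiles in Theorem 4 depend on the sequence, and so does the agent who loses. To defeat a lottery, we arrange for chance fluctuations among $n-1$ agents to take items from one fixed agent, who can never take any back.

**Theorem 5.** *Let $n\ge8$ and $\varepsilon>0$, and let $m$ be sufficiently large in terms of $n$ and $\varepsilon$. Suppose that $A$ is generated by either*

*(a) an RB-sequence drawn from a distribution that does not depend on the preferences, or*

*(b) Recursive PS.*

*Then there are a profile and a top set $T$ of agent $n$ such that $p_n(T)=|T|$ and, with probability at least $1-\varepsilon$,*

$$|A_n\cap T|\le p_n(T)-\frac{n-7}{2}.$$

*In particular, her expected shortfall on $T$ is at least $(1-\varepsilon)(n-7)/2$.*

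*Proof.* Call the other $q=n-1$ agents *rivals*. By Lemma 4, fix a plan for them with one pair per round and largest final offset $D\ge(n-3)/2$. Let $s$ be its number of rounds. Put

$$b=q(2s+2)+1,\qquad \tau_j=\frac{jb}{q}+(j-1)s.$$

*The profile.* Every rival's ranking begins with her items from

$$C_1,\ S_1,\ C_2,\ S_2,\ \dots,\ C_E,\ S_E,\ C_{E+1},$$

in this order, where $E$ is chosen below. Each block $C_j$ consists of $b$ new items, listed by all rivals in the same order. Each stage $S_j$ consists of the lists built from the plan, using $qs$ new items. For now, all winners are declared by independent fair coins.

All remaining items are called $z_1,z_2,\dots$, and agent $n$ ranks them first, in this order. We take $m$ so large that they do not run out before $C_{E+1}$ does, in either procedure.

At the end of $S_j$, one rival with offset $D$ lists one further item, the *bait* $z_{k_j}$, where

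$$k_j=\lfloor\tau_j+s+D\rfloor.$$

The baits are distinct because $\tau_{j+1}-\tau_j\ge1$. The rankings are completed arbitrarily.

*The PS outcome.* We show by induction that the rivals finish $C_j$ together at time $\tau_j$, having eaten all earlier blocks and stages and none of the items $z_k$. This is clear for $j=1$.

By Lemma 3(i), the rivals finish the new items of $S_j$ within $s$ time units of one another. The rival who lists the bait reaches it at time $\tau_j+s+D\ge k_j$. Agent $n$ has finished it by then. Eating $C_{j+1}$ takes at least $b/q>s$ time units, so all rivals join in before it is gone. They eat at total speed $q$, and hence finish it at time $\tau_{j+1}$.

Let $T=\{z_k:k\le\tau_{E+1}\}$. Then $p_n(T)=|T|$, and $T$ contains every bait. It suffices to show that, with probability at least $1-\varepsilon$, the rivals pick more than $n/2-4$ baits.

*The state after each block.* Under any RB-sequence, when $C_j$ is exhausted, all earlier items on the rivals' lists are gone. This is trivial for $j=1$. If it holds for $j$, each rival has at most $2s+1$ items left before $C_{j+1}$. These are gone within the current round and the next $2s+1$ rounds. In that time, the rivals pick fewer than $b$ items, so the statement holds for $j+1$.

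Let $x_j$ be the number of baits that rivals have picked when $C_j$ is exhausted. At that moment, they have made exactly $q\tau_j+x_j$ picks, and $q\tau_j\equiv j\pmod q$. Call stage $j$ *aligned* if $j+x_j\equiv0\pmod q$. The rivals' numbers of turns differ by at most one. At the start of an aligned stage, each has therefore had exactly $\rho=\tau_j+x_j/q$ turns.

*An aligned stage.* Given the history up to the start of an aligned stage, the probability that all its contested items go to the declared winners is $2^{-s}$. To see this, suppose that the earlier contests of the stage went as declared. By Lemma 3(ii), the next contested item is the best remaining item of exactly two agents.

- In case (a), condition also on the sequence. The picks so far do not depend on the coin for this contest. With probability $\frac12$, that coin names the agent who picks first.
- In case (b), the other agents have distinct best items. The two contestants therefore eat half of the contested item each, and the declared winner gets it with probability $\frac12$.

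Suppose that all contests go as declared and that $x_j\le n/2-4$. The rival who lists the bait reaches it in round $\rho+s+1$. Since $x_j/q\le\frac12$,

$$\tau_j+s+D\ \ge\ \rho+s+\frac{n-4}{2}\ \ge\ \rho+s+x_j+2.$$

The right-hand side is an integer, so $k_j\ge\rho+s+x_j+2$. Agent $n$ has had at most $\rho+s+1$ turns and has skipped at most $x_j$ items. She has not yet picked the bait, so the rival gets it.

*Repetition.* Consider $q$ consecutive stages that begin with $x\le n/2-4$ baits taken. One of them has an index $j$ with $j+x\equiv0\pmod q$. Either a further bait is taken before that stage, or the stage is aligned. Whatever the earlier history, the count thus increases during these $q$ stages with probability at least $2^{-s}$.

The count never decreases. For $E$ large enough in terms of $n$ and $\varepsilon$, it exceeds $n/2-4$ with probability at least $1-\varepsilon$. Being an integer, it is then at least $(n-7)/2$.

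This probability is over both the coins and the allocation procedure. Some fixed outcome of the coins does at least as well, and it defines the required profile. ∎

## 6. Conclusion

The PS outcome is an average of RB-allocations. We showed that, under strict rankings and sincere picking, it also predicts what each agent gets from her top sets in every RB-allocation, up to $(n-1)/2$ items. The table gives the worst cases when the number of items is unrestricted.

| How the picking order is chosen | Worst ex-post gap | Worst expected shortfall on a top set |
|---|---|---|
| PS-Lottery (Aziz, 2020) | below $1$ | $0$ |
| Any fixed RB-sequence | $(n-1)/2$ | $(n-1)/2$ |
| Any lottery that ignores preferences, or Recursive PS | between $(n-7)/2$ and $(n-1)/2$ | between $(n-7)/2$ and $(n-1)/2$ |

Two quantitative questions remain. The proof of Theorem 5 uses at least exponentially many items, and we do not know how large the expected shortfall of random orders can be with polynomially many. Also, the largest difference between two RB-allocations on a top set is at most $n-1$ by Remark 1. It is at least $(n-1)/2$ by Theorem 4 and the PS-Lottery decomposition. We have not determined its exact value.
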